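\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\ca}{\mathbf a}
\newcommand{\cb}{\mathbf b}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence in Direction and Graph-Energy Selection\\ for PALM in Graph-Regularized Nonnegative Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-regularized nonnegative matrix factorization penalizes only one of its two factors. As a result, the graph term vanishes at every critical point, and existing convergence theory modifies the model or the algorithm. We determine what proximal alternating linearized minimization (PALM) does on the unmodified model, with Lipschitz step sizes under a fixed cap and with arbitrary $\ell_0$ constraints. Our only assumption on a run is that it eventually fits the data better than every reconstruction that is constant on the components of the graph. We prove that the unpenalized factor then grows like $k^{1/4}$, its direction converges with finite length, and the objective gap decays like $k^{-1/2}$, with exact leading terms. After rescaling, every cluster point is critical for the problem without the graph term.

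The graph nevertheless governs which factorization is selected. Along iterations of density one, the KKT residual for minimizing a scale-invariant graph energy at fixed reconstruction tends to zero. Below a second explicit objective threshold, both rescaled factors converge. For noiseless data with a separable basis and strictly positive coefficients, where plain factorization is not identifiable, we prove exact recovery under an angle condition and a kernel condition. Recovery holds for every run with limiting value zero in rank two, and from large starts of nearly minimal energy in any rank. The convergence, rate and selection results extend to all multilinear models when the iterates are bounded up to scaling. We verify this hypothesis for nonnegative CP decomposition from sufficiently rescaled nondegenerate starts.
\end{abstract}

\noindent\textbf{Key words.} nonconvex and nonsmooth optimization, PALM, unbounded iterates, graph regularization, sparse nonnegative factorization, implicit regularization

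\smallskip
\noindent\textbf{MSC codes.} 90C26, 90C30, 15A23, 15A69

\section{Introduction}
We study factorization problems of the form
\begin{equation}\label{eq:problem}
\min_{a,b}\ J(a,b)=\frac12\|Z(a_1,\ldots,a_m,b)-X\|^2+\frac\alpha2\ip b{Lb}+\iota_E(a)+\iota_F(b),
\end{equation}
where $Z$ is multilinear, $L$ is positive semidefinite, and $\iota_E,\iota_F$ are indicators of closed cones. The main example is graph-regularized nonnegative matrix factorization (NMF) \cite{CHHH}. There $Z(A,B)=AB^\top$, the matrix $L$ is a graph Laplacian on the samples, and the cones impose nonnegativity and possibly $\ell_0$ budgets. The graph-regularized canonical polyadic (CP), Tucker and tri-factorization models have the same form.

PALM \cite{BST} and related block methods \cite{ABS,XY} have closed-form updates for these models. Their convergence theorems start from a bounded sequence and use the Kurdyka--\L{}ojasiewicz (KL) inequality to obtain a critical limit.

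For Eq.~\eqref{eq:problem} this is the wrong target. Shrinking $b$ and enlarging $a$ preserves the reconstruction and lowers the penalty. Gu, Ding and Han \cite{GDH} identified this scale transfer problem. Cohen and Leplat \cite[Proposition 1]{CL} showed that a partially regularized scale-invariant model has the same infimum as the unregularized one. Yang \cite{Yang} proved that every critical point of the sparse matrix and tensor graph models satisfies $Lb=0$. On a connected graph, all samples then have the same representation. The classical theorems therefore apply only to runs that fail.

The known remedies change the problem or the iteration. One can penalize every factor \cite{CL,MO} or impose a normalization \cite{GDH}. Yang's controlled block proximal linearized method (CBPL) \cite{Yang} adds a control potential to the updates. Its iterates stay bounded and converge to a critical point of the controlled objective with $Lb\neq0$.

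These works leave open what happens to the original iteration. Its factors must diverge on any useful run, but factors are meaningful only up to scale. Do the rescaled factors converge? Does the vanishing graph term have any influence on the result?

We answer both questions for PALM. The divergence follows an exact power law, and the unpenalized factor converges in direction. The graph term loses all influence on the first-order conditions for the fit. It remains active among factorizations with the same reconstruction, where PALM seeks a stationary point of the \emph{graph energy}
\begin{equation}\label{eq:energy}
\En(A,B)=\sum_{q=1}^R\|\ca_q\|\,\|L^{1/2}\cb_q\|.
\end{equation}
Here $\ca_q$ and $\cb_q$ are the columns of $A$ and $B$. The weight $\alpha$ does not appear in this criterion.

Our method owes its main idea to the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. They rescale the objective gap by a power of the radius and add a small power of the radius as a correction. Grandjean \cite{Gra} proved the version at infinity for smooth semialgebraic gradient flows; see \cite{DJK} for recent work on definable potentials. Lyu and Li \cite{LL} and Ji and Telgarsky \cite{JT} obtained KKT selection and convergence in direction for homogeneous classifiers with exponential-type losses. Boursier, Pesme and Dragomir \cite{BPD} describe norm minimization along a Morse--Bott manifold of minimizers when a weight decay parameter is sent to zero. The product form of Eq.~\eqref{eq:energy} appears in \cite{CL} as the effect of penalizing \emph{all} factors. Our setting has a fixed and singular penalty on one factor, nonconvex constraints, a possibly nonzero residual, and discrete block steps whose ratio tends to infinity. We know of no earlier theorem on the rescaled PALM iterates for Eq.~\eqref{eq:problem}.

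\subsection{Contributions}
All results concern PALM with a fixed cap on the step sizes of the unpenalized blocks. They assume that the limiting objective value is below the best fit attainable with $Lb=0$.

(1) We develop a convergence theory for the divergent runs of PALM on Eq.~\eqref{eq:problem}. If $\|a^k\|^m\|b^k\|$ is bounded, then $a^k/\|a^k\|$ has finite length, $\|a^k\|\asymp k^{1/(2m+2)}$, and the objective gap is of order $k^{-m/(m+1)}$. Rescaled cluster points are critical for the graph-free problem. Along iterations of density one, they also satisfy approximate KKT conditions for a scale-invariant energy (Theorems~\ref{thm:main} and~\ref{thm:scaling}).

(2) For graph-regularized NMF with arbitrary $\ell_0$ budgets, we prove the finite length, the rates and the selection principle with no boundedness assumption. Dead components and components that become constant on the graph are allowed. Below a second explicit objective threshold, both rescaled factors converge (Theorem~\ref{thm:nmf}).

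(3) For sparse nonnegative CP decomposition of any order, we verify the boundedness assumption in (1) for all sufficiently rescaled versions of a nondegenerate starting point (Theorem~\ref{thm:cp}).

(4) We show that the selection can restore identifiability. For noiseless data satisfying Assumption~\ref{ass:data}, plain NMF has a continuum of essentially different exact solutions. With the graph term, PALM converges to the planted one. This holds for every run with limiting value zero in rank two, and for large starts of nearly minimal energy in any rank (Theorem~\ref{thm:recovery}).

\section{Notation and preliminaries}
Vectors, factor matrices and tensors carry the Euclidean (Frobenius) norm. Linear maps, including $L$, carry the operator norm. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. We write $s_k\asymp t_k$ if $\kappa t_k\le s_k\le Ct_k$ for large $k$, and $s_k\sim t_k$ if $s_k/t_k\to1$. A set $\mathcal I\subseteq\mathbb N$ has density one if $|\mathcal I\cap[1,k]|/k\to1$.

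\subsection{Normal cones and subgradients}
For a closed set $S$, let $P_S$ be the Euclidean projection and $\widehat N_S$ the regular normal cone \cite{RW}. If $H$ is smooth, the regular subdifferential of $H+\iota_S$ is $\widehat\partial(H+\iota_S)=\nabla H+\widehat N_S$. A point is \emph{critical} if zero is a limiting subgradient there. We use three elementary facts.
\begin{itemize}
\item[(N1)] If $y\in P_S(z)$, then $z-y\in\widehat N_S(y)$.
\item[(N2)] If $x(\cdot)$ is a differentiable curve in $S$ on an open interval, then $x'(s)\perp\widehat N_S(x(s))$. Hence $(H\circ x)'(s)=\ip p{x'(s)}$ for every $p\in\widehat\partial(H+\iota_S)(x(s))$. If $S$ is a cone, then $x\perp\widehat N_S(x)$.
\item[(N3)] If an invertible linear map $T$ satisfies $TS=S$, then $\widehat N_S(Tx)=(T^*)^{-1}\widehat N_S(x)$.
\end{itemize}

\subsection{Semialgebraic geometry}
The following facts are standard \cite{BCR,vdDM}. Part (iii) follows from Puiseux expansions.

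\begin{proposition}\label{prop:sa}
(i) Sets defined by first-order formulas in semialgebraic data are semialgebraic. In particular, the graph of the regular subdifferential of a semialgebraic function is semialgebraic.

(ii) A semialgebraic family of nonempty sets has a semialgebraic selection.

(iii) A semialgebraic map $\phi:(0,\varepsilon)\to\R^d$ is $C^1$ for small $s>0$, and satisfies $s\|\phi'(s)\|\le C\|\phi(s)\|$ there. If $\phi$ is bounded, then $s\|\phi'(s)\|\le s^{\eta}$ for some $\eta>0$ and all small $s$.
\end{proposition}

\section{Problem formulation and the PALM method}
\subsection{The original problem}
\begin{assumption}\label{ass:model}
The map $Z$ is linear in each of its $N=m+1\ge2$ blocks. The sets $E_1,\ldots,E_m,F$ are nonempty closed semialgebraic cones, not necessarily convex, and $E=E_1\times\cdots\times E_m$. The map $L$ is symmetric, positive semidefinite and nonzero, and $\alpha>0$.
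\end{assumption}

This assumption is in force throughout. Write $x=(a,b)$ and
\[
f(x)=\tfrac12\|Z(x)-X\|^2,\qquad g(b)=\ip b{Lb},\qquad H=f+\tfrac\alpha2g,\qquad J_0=f+\iota_{E\times F}.
\]
Thus $J_0$ is the graph-free objective. Let $Z_i(x)$ and $Z_b(a)$ be the linear maps obtained by fixing all blocks except $a_i$ or $b$, respectively. By (N2), every $p=(p_a,p_b)\in\widehat\partial J(x)$, with $p_a=(p_1,\ldots,p_m)$, satisfies
\begin{equation}\label{eq:virial}
\ip{p_i}{a_i}=\ip{Z(x)-X}{Z(x)}=\ip{p_b}{b}-\alpha g(b),\qquad 1\le i\le m.
\end{equation}
This scale identity underlies the degeneracy theorem of \cite{Yang}. For $\alpha=0$ it gives the balance law of \cite{DHL}.

Define the \emph{flat level}
\[
J_\flat=\inf\{f(a,b):a\in E,\ Lb=0\}.
\]
For NMF on a connected graph, $J_\flat\ge\frac12\|X-\bar x\mathbf 1^\top\|^2$, where $\bar x$ is the sample mean. So an objective value is below $J_\flat$ as soon as it is below the error of replacing every sample by the mean.

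The \emph{fiber} of a feasible point $x^*$ is $\{x\in E\times F:Z(x)=Z(x^*)\}$. Constraint qualifications often fail on fibers, so we use a sequential optimality condition of the kind studied in \cite{AHM}.

\begin{definition}
A feasible point $x^*$ is an \emph{approximate KKT (AKKT) point} of a function $\Phi$ on its fiber if $\Phi$ is differentiable at $x^*$ and there are feasible $x^j\to x^*$, multipliers $Y^j$ and normals $n^j\in\widehat N_{E\times F}(x^j)$ such that
\[
\nabla\Phi(x^*)-DZ(x^j)^*Y^j+n^j\to0.
\]
\end{definition}

\subsection{The algorithm and the growth conditions}
Fix $\delta>0$ and $1<\gamma\le\bar\gamma$. Let $x^0$ be feasible, and put $x^{k,i}=(a^{k+1}_1,\ldots,a^{k+1}_i,a^k_{i+1},\ldots,a_m^k,b^k)$. One sweep of PALM is
\begin{equation}\label{eq:palm}
\begin{aligned}
a_i^{k+1}&\in P_{E_i}(a_i^k-G_i^k/c_i^k),& G_i^k&=\nabla_{a_i}H(x^{k,i-1}),& c_i^k&=\max\{\delta,\gamma_i^k\|Z_i(x^{k,i-1})\|^2\},\\
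b^{k+1}&\in P_F(b^k-G_b^k/d_k),& G_b^k&=\nabla_bH(x^{k,m}),& d_k&=\gamma_b^k\big(\|Z_b(a^{k+1})\|^2+\alpha\|L\|\big).
\end{aligned}
\end{equation}
The factors $\gamma_i^k,\gamma_b^k\in[\gamma,\bar\gamma]$ are arbitrary, so Frobenius bounds may replace operator norms. The floor $\delta$ caps the step sizes. Such a cap is also assumed in \cite{BST} and \cite{Yang}.

The values $J(x^k)$ are nonincreasing, by Eq.~\eqref{eq:decrease} below. We write
\begin{gather*}
J_*=\lim_kJ(x^k),\qquad h_k=J(x^k)-J_*,\qquad D_k=J(x^k)-J(x^{k+1}),\qquad t_k=\sum_{j<k}1/c_1^j,\\
r_k=\|a^k\|,\qquad u^k=a^k/r_k,\qquad v^k=r_k^mb^k,\qquad \beta_k=1+r_k^{m-1}\|b^k\|.
\end{gather*}
The rescaled iterate $(u^k,v^k)$ has the same reconstruction as $x^k$. Within a sweep, $\Delta$ denotes the change from index $k$ to $k+1$. By (N1), the vector $p^{k+1}$ with blocks
\begin{equation}\label{eq:p}
p_i^{k+1}=\nabla_{a_i}H(x^{k+1})-G_i^k-c_i^k\Delta a_i,\qquad p_b^{k+1}=\nabla_bH(x^{k+1})-G_b^k-d_k\Delta b
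\end{equation}
belongs to $\widehat\partial J(x^{k+1})$.

Put $\nu=0$ if $m=1$ and $\nu=m$ if $m\ge2$. The general analysis uses the following conditions, for some $K$ and all large $k$:
\begin{itemize}
\item[(C1)] $r_k^\nu\|b^k\|\le K$;
\item[(C2)] $d_k\ge r_{k+1}^{2m}/K$;
\item[(C3)] $r_k^{2N}\le Kk$.
\end{itemize}
They are verified in Theorems~\ref{thm:scaling} and~\ref{thm:nmf}.

\section{Convergence analysis}
We first state the general result and then prove its ingredients in order.

\begin{theorem}[Convergence in direction, exact rates and selection]\label{thm:main}
Suppose that $J_*<J_\flat$ and that (C1)--(C3) hold. Then there is $\Lambda>0$ with the following properties.

(i) \emph{Exact rates.} We have $t_k\asymp k$ and
\[
r_k^{2N}\sim2mN\alpha\Lambda^2\,t_k,\qquad J(x^k)-J_*\sim\tfrac\alpha2\Lambda^2r_k^{-2m}.
\]

(ii) \emph{Finite length.} We have $\sum_k(\|u^{k+1}-u^k\|+\|b^{k+1}-b^k\|)<\infty$. In particular, $u^k$ has a limit $u^*$.

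(iii) \emph{Graph-free criticality.} We have $r_k\|p_a^k\|+\|p_b^k\|\to0$. Every cluster point of $(u^k,v^k)$ is a critical point of $J_0$ with value $J_*$.

(iv) \emph{Selection.} Along a set $\mathcal I$ of density one, $g(v^k)\to\Lambda^2$ and
\begin{equation}\label{eq:fine}
r_k^{2m+1}p_a^k+m\alpha\Lambda^2u^k\to0,\qquad r_k^{m+1}p_b^k\to0.
\end{equation}
With $Y^k=\alpha^{-1}r_k^{2m}(X-Z(x^k))$ and suitable $n^k\in\widehat N_{E\times F}(u^k,v^k)$,
\begin{equation}\label{eq:akkt}
(m\Lambda^2u^k,Lv^k)-DZ(u^k,v^k)^*Y^k+n^k\to0\qquad(k\in\mathcal I).
\end{equation}
Hence every cluster point of $(u^k,v^k)_{k\in\mathcal I}$ is an AKKT point of $\frac12\|a\|^{2m}g(b)$ on its fiber.

(v) \emph{Convergence of all factors.} If $F=\{b\ge0:\|b\|_0\le s\}$ and $Z_b(u^*)$ is injective, then $v^k$ converges.
\end{theorem}

The constants in Lemmas~\ref{lem:BL}--\ref{lem:sweep} depend only on the model, on $\delta,\gamma,\bar\gamma$, and on the parameters named in their statements. They do not otherwise depend on the run.

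\subsection{Semialgebraic inequalities at infinity}
The first lemma is an inequality of Bochnak--\L{}ojasiewicz type on an unbounded sublevel set.

\begin{lemma}\label{lem:BL}
For every $M\ge0$ there are a finite set $\Sigma\subset\R$ and a constant $C$ such that
\[
\dist(J(x),\Sigma)\le C(\|a\|\|p_a\|+\|b\|\|p_b\|)\qquad\text{whenever }J(x)\le M,\ p\in\widehat\partial J(x).
\]
\end{lemma}
\begin{proof}
Put $\Theta=\|a\|\|p_a\|+\|b\|\|p_b\|$, and let $\mu(\ell)\in[0,\infty]$ be the infimum of $\Theta$ over the pairs $(x,p)$ with $J(x)=\ell$. Fix $\ell_0\in[0,M]$ and a sign. Either $\mu(\ell_0\pm s)=\infty$ for all small $s>0$, or we can select a semialgebraic curve $(x(s),p(s))$ with $J(x(s))=\ell_0\pm s$ and $\Theta\le\mu(\ell_0\pm s)+s^2$. In the second case, (N2) and Proposition~\ref{prop:sa}(iii), applied to $a(s)$ and $b(s)$ separately, give
\[
s=s|\ip{p_a}{a'}+\ip{p_b}{b'}|\le C\Theta\le C\mu(\ell_0\pm s)+Cs^2.
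\]
So $|\ell-\ell_0|\le C\mu(\ell)$ on a neighborhood of $\ell_0$. Cover $[0,M]$ by finitely many such neighborhoods, and let $\Sigma$ be the set of their centers.
\end{proof}

Now fix a level $\ell\in\R$. For a pair $(x,p)$ with $a\ne0$, put $r=\|a\|$, $u=a/r$, $p_a^\perp=p_a-\ip{p_a}uu$, and
\[
\Psi=r^{2m}(J(x)-\ell),\qquad \chi=2m\Psi+r^{2m}\ip{p_a}a,\qquad \xi=r^{2m+1}\|p_a^\perp\|+r^{m+1}\|p_b\|.
\]
The function $\Psi$ is the rescaled objective gap. The quantity $\chi$ is its derivative with respect to $\log r$, and $\xi$ measures its slope in the remaining variables. Let
\[
\Omega_K=\{(x,p):p\in\widehat\partial J(x),\ r\ge1,\ r^\nu\|b\|\le K,\ |\Psi|\le K\}.
\]

\begin{lemma}\label{lem:infinity}
Fix $\ell$ and $K$.

(i) There are a rational $\eta\in(0,1]$ and $\hat r\ge1$ such that $|\chi|\le r^{-\eta}(1+\xi)$ on $\Omega_K\cap\{r\ge\hat r\}$.

(ii) For every $\Psi_*\in\R$ there are $\vartheta\in[\frac12,1)$ and $\varepsilon>0$ such that $|\Psi-\Psi_*|^\vartheta\le\xi+r^{-\eta/2}$ on $\Omega_K\cap\{r\ge\hat r,\ |\Psi-\Psi_*|\le\varepsilon\}$.
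\end{lemma}
\begin{proof}
The map $\theta=(u,1/r,r^\nu b)$ is bounded on $\Omega_K$. Along a $C^1$ curve in $\Omega_K$, (N2) gives
\[
\Psi'=\chi\,r'/r+r^{2m+1}\ip{p_a^\perp}{u'}+r^{2m}\ip{p_b}{b'}.
\]
Moreover $r^{m-1}\|b'\|\le C\|\theta'\|$. This is clear for $m=1$. For $m\ge2$ it follows from $r^{m-1}b'=r^{-1}v'+m(1/r)'v$, where $v=r^mb$. Hence
\begin{equation}\label{eq:curve}
|\Psi'-\chi\,r'/r|\le C\xi\|\theta'\|.
\end{equation}

(i) We may assume that $r$ is unbounded on $\Omega_K$. Let $\lambda(s)$ be the supremum of $\min\{1,|\chi|/(1+\xi)\}$ over $\Omega_K\cap\{r=1/s\}$. For small $s$, select a semialgebraic curve with $r=1/s$ on which this quantity is at least $\lambda(s)/2$. Both $\Psi$ and $\theta$ are bounded along it. By Eq.~\eqref{eq:curve} and Proposition~\ref{prop:sa}(iii),
\[
|\chi|\le s|\Psi'|+C\xi s\|\theta'\|\le Cs^{\eta_1}(1+\xi)
\]
for some $\eta_1>0$. Thus $\lambda(s)\le s^\eta<1$ for any rational $\eta\in(0,\min\{1,\eta_1\})$ and all small $s$.

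(ii) Let $\mu(s)$ be the infimum of $\xi+r^{-\eta/2}$ over $\Omega_K\cap\{r\ge\hat r,\ |\Psi-\Psi_*|=s\}$. We may assume that these sets are nonempty for small $s>0$. Select a semialgebraic curve in them with $\xi+r^{-\eta/2}\le\mu(s)+s$. By Eq.~\eqref{eq:curve} and part (i),
\[
1=|\Psi'|\le C(\xi+r^{-\eta/2})\big(|(r^{-\eta/2})'|+\|\theta'\|\big)\le C(\mu(s)+s)\,s^{\eta_2-1}
\]
for some $\eta_2\in(0,\frac12]$, since $r^{-\eta/2}$ and $\theta$ are bounded. So $\mu(s)\ge s^\vartheta$ for $\vartheta=1-\eta_2/2$ and small $s$.
\end{proof}

\subsection{Sufficient decrease and subgradient estimates}
Compare each projection in Eq.~\eqref{eq:palm} with the current block. Since $H$ is quadratic in that block, we obtain the usual estimate \cite{BST}
\begin{equation}\label{eq:decrease}
D_k\ge\frac{\gamma-1}{2\gamma}\Big(\sum_{i=1}^mc_i^k\|\Delta a_i\|^2+d_k\|\Delta b\|^2\Big).
\end{equation}
Each block update decreases $J$ by at least its own term in this sum.

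\begin{lemma}\label{lem:basic}
Fix $M<J_\flat$ and $K$.

(i) If $J(x)\le M$, then $\|a\|^{2m}g(b)\ge\kappa$, $\|a\|\ge\kappa$ and $\kappa\le\|Z(x)\|\le C$.

(ii) If $J(x^k)\le M$, each block update in sweep $k$ changes $x$ and $Z(x)$ by at most $C\sqrt{D_k}\le C$.

(iii) Suppose in addition that $d_k\ge r^{2m}/K$, where $r=r_{k+1}$. Then
\begin{gather}
r^m\|\Delta b\|+r^{-m}\|p_b^{k+1}\|+\beta_{k+1}^{-1}\|p_a^{k+1}\|\le C\sqrt{D_k},\label{eq:sub}\\
\dist(J(x^{k+1}),\Sigma)+r^{-2m}\le Cr\beta_{k+1}\sqrt{D_k}.\label{eq:two}
\end{gather}
\end{lemma}
\begin{proof}
(i) Let $b_0$ be the orthogonal projection of $b$ onto $\ker L$. Then
\[
\sqrt{2J_\flat}-\sqrt{2M}\le\|Z(a,b-b_0)\|\le C\|a\|^m\sqrt{g(b)}.
\]
Since $g(b)\le2M/\alpha$, this also bounds $\|a\|$ from below. The bounds on $Z(x)$ follow from $\|Z(x)-X\|\le\sqrt{2M}<\sqrt{2J_\flat}\le\|X\|$.

(ii) This follows from Eq.~\eqref{eq:decrease} and the definitions of $c_i^k$ and $d_k$.

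(iii) By (i) and (ii), all unpenalized blocks in the sweep have norm at most $Cr$, and $d_k\le Cr^{2m}$. The bound on $\Delta b$ follows from Eq.~\eqref{eq:decrease}. Since $0\preceq\nabla_b^2H\preceq d_kI$, we have $\|p_b^{k+1}\|\le d_k\|\Delta b\|\le Cr^m\sqrt{D_k}$. Multilinearity gives $\|Z_i(x^{k,i-1})\|\le C\beta_{k+1}$, hence $c_i^k\le C\beta_{k+1}^2$, and
\[
\|Z_i(x^{k+1})-Z_i(x^{k,i-1})\|\le C\big(r^{m-1}\|\Delta b\|+\beta_{k+1}\|\Delta a\|/r\big).
\]
As $\nabla_{a_i}H=Z_i^*(Z-X)$, it follows that
\begin{equation}\label{eq:graddiff}
\|\nabla_{a_i}H(x^{k+1})-G_i^k\|\le C\beta_{k+1}\Big(\|Z(x^{k+1})-Z(x^{k,i-1})\|+\frac{\|\Delta a\|}r\Big)+Cr^{m-1}\|\Delta b\|.
\end{equation}
Also $c_i^k\|\Delta a_i\|\le C(c_i^kD_k)^{1/2}$. Substituting these bounds in Eq.~\eqref{eq:p} proves Eq.~\eqref{eq:sub}.

By Eq.~\eqref{eq:sub}, $r\|p_a^{k+1}\|+\|b^{k+1}\|\|p_b^{k+1}\|\le Cr\beta_{k+1}\sqrt{D_k}$. The left side is at least $\alpha g(b^{k+1})\ge\kappa r^{-2m}$ by Eq.~\eqref{eq:virial}. Together with Lemma~\ref{lem:BL}, this proves Eq.~\eqref{eq:two}.
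\end{proof}

Suppose that $J_*<J_\flat$ and that (C2) holds. Since $\Sigma$ is finite, $h_k\le\dist(J(x^k),\Sigma)$ for large $k$. So Eq.~\eqref{eq:two} gives, for large $k$,
\begin{equation}\label{eq:twob}
h_{k+1}+r_{k+1}^{-2m}\le Cr_{k+1}\beta_{k+1}\sqrt{D_k}.
\end{equation}
In particular $D_k>0$ and $h_k>0$. We will combine this with the implication
\begin{equation}\label{eq:recursion}
h_{k+1}^2\le Ck^{e}D_k\ \text{ for large }k,\quad 0\le e<1\qquad\Longrightarrow\qquad h_k=O(k^{e-1}).
\end{equation}
To prove it, note that $1/h_{k+1}-1/h_k=D_k/(h_kh_{k+1})$. This is at least $\kappa k^{-e}$ if $h_{k+1}\ge h_k/2$, and at least $1/h_k\ge\kappa$ otherwise. Summation gives the claim.

\subsection{Descent of the rescaled gap}
The growth of $r^{2m}$ and the decrease of $J$ cancel to leading order in $\Psi$. The constant in Eq.~\eqref{eq:decrease} is too weak to see this cancellation. The next lemma obtains the sharp decrease in the radial direction, for nonconvex cones and every $\gamma>1$. We write $\Psi_k,\chi_k,\xi_k$ for the values at $(x^k,p^k)$.

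\begin{lemma}[One sweep]\label{lem:sweep}
Fix $M<J_\flat$, $\ell$ and $K$, and let $\eta$ be as in Lemma~\ref{lem:infinity}. There is $\tilde r$ with the following property. Suppose that $J(x^k)\le M$ and that $r=r_{k+1}$ satisfies
\[
r\ge\tilde r,\qquad r^\nu\|b^{k+1}\|\le K,\qquad d_k\ge r^{2m}/K,\qquad|\Psi_{k+1}|\le K.
\]
Then all $c_i^k$ equal one number $c\in[\delta,C]$. Moreover, the angular and radial speeds
\[
\omega_k=r^{2m+1}\big(r\|\Delta u\|+r^m\|\Delta b\|\big),\qquad\rho_k=c\,r^{2m+1}\Delta r
\]
satisfy
\begin{align}
|\rho_k-2m\Psi_{k+1}|&\le Cr^{-\eta}(1+\omega_k),\label{eq:radial}\\
\xi_{k+1}&\le C(\omega_k+1/r),\label{eq:slope}\\
r^{2N}(\Psi_{k+1}-\Psi_k)&\le-\kappa\omega_k^2+Cr^{-\eta}.\label{eq:lyap}
\end{align}
\end{lemma}
\begin{proof}
(i) \emph{Polar form of the step.} We have $\beta_{k+1}\le C$, so $c_i^k\le C$. If $m\ge2$, Eq.~\eqref{eq:sub} gives $\|b^k\|\le Cr^{-m}$. Then $\|Z_i(x^{k,i-1})\|\le C/r$, and all $c_i^k$ equal $\delta$ when $\tilde r$ is large. In either case, with $G=(G_1^k,\ldots,G_m^k)$,
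\[
a^{k+1}\in P_E(a^k-G/c).
\]
We use the two decompositions
\[
\Delta a=\Delta r\,u^{k+1}+r_k\Delta u=\Delta r\,u^k+r\Delta u.
\]
Since $\|\Delta a\|\le C$, we have $|\Delta r|\le C$, $r\|\Delta u\|\le C$ and $r_k/r=1+O(1/r)$. By (N1) and (N2), $\ip{G+c\Delta a}{u^{k+1}}=0$, that is,
\begin{equation}\label{eq:Gu}
\ip G{u^{k+1}}=-c\big(\Delta r+\tfrac12r_k\|\Delta u\|^2\big).
\end{equation}
The update of block $i$ changes the reconstruction by
\[
\Delta_iZ=\frac{\Delta r}{r_k}Z(x^{k,i-1})+rZ_i(x^{k,i-1})\Delta u_i.
\]
Because the reconstruction is bounded,
\begin{equation}\label{eq:DZ}
\|\Delta_iZ\|\le C|\Delta r|/r+\sqrt{c/\gamma}\;r\|\Delta u_i\|.
\end{equation}
Put $\zeta=r\|\Delta u\|+r^m\|\Delta b\|$ and $\sigma=\zeta+|\Delta r|/r$. Any two reconstructions in the sweep differ by at most $C\sigma$.

(ii) \emph{Slope and radial speed.} Equation~\eqref{eq:graddiff} gives $\|\nabla_aH(x^{k+1})-G\|\le C\sigma$. Hence $\|(p_a^{k+1})^\perp\|\le C\sigma$ by Eq.~\eqref{eq:p}. Also $\|p_b^{k+1}\|\le d_k\|\Delta b\|\le Cr^m\zeta$. Therefore
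\begin{equation}\label{eq:xi0}
\xi_{k+1}\le C(\omega_k+|\rho_k|/r).
\end{equation}
Next, $\ip{G_i^k}{a_i^{k+1}}=\ip{Z(x^{k,i-1})-X}{Z(x^{k,i})}$. By Eq.~\eqref{eq:virial}, this differs from $\ip{p_i^{k+1}}{a_i^{k+1}}$ by $O(\sigma)$. Using Eq.~\eqref{eq:Gu} and $rr_k\|\Delta u\|^2\le C\zeta$, we get
\[
r^{2m}\ip{p_a^{k+1}}{a^{k+1}}=-\rho_k+O(\omega_k/r+|\rho_k|/r^2).
\]
Lemma~\ref{lem:infinity}(i) and Eq.~\eqref{eq:xi0} now yield
\[
|\rho_k-2m\Psi_{k+1}|\le Cr^{-\eta}(1+\omega_k+|\rho_k|/r).
\]
For large $\tilde r$ this implies $|\rho_k|\le C(1+\omega_k)$. Equations~\eqref{eq:radial} and~\eqref{eq:slope} follow.

(iii) \emph{Sharp decrease.} The point $ru^k$ lies in $E$ and has the same norm as $a^{k+1}$. It is no closer to $a^k-G/c$ than $a^{k+1}$ is. So $\ip{\Delta u}{a^k-G/c}\ge0$, which means $\ip G{\Delta u}\le-\frac c2r_k\|\Delta u\|^2$. Combining this with Eq.~\eqref{eq:Gu} gives
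\[
\ip G{\Delta a}\le-c(\Delta r)^2-\tfrac c2\,r\,r_k\|\Delta u\|^2.
\]
Since $H$ is quadratic in each block,
\[
H(x^{k,m})-H(x^k)=\ip G{\Delta a}+\frac12\sum_i\|\Delta_iZ\|^2.
\]
By Eq.~\eqref{eq:DZ} and Young's inequality, the last term is at most $C(\Delta r)^2/r^2+\frac c{2\sqrt\gamma}r^2\|\Delta u\|^2$. Adding the decrease from the $b$-update, we obtain for large $\tilde r$
\[
D_k\ge(c-C/r^2)(\Delta r)^2+\kappa\zeta^2.
\]
Finally, $\Psi_{k+1}-\Psi_k=(1-(r_k/r)^{2m})\Psi_{k+1}-r_k^{2m}D_k$, and $1-(r_k/r)^{2m}=2m(\Delta r/r)(1+O(1/r))$. Hence
\begin{align*}
r^{2N}(\Psi_{k+1}-\Psi_k)&\le\frac{\rho_k}c(2m\Psi_{k+1}-\rho_k)+\frac Cr(|\rho_k|+\rho_k^2)-\kappa\omega_k^2\\
&\le Cr^{-\eta}(1+\omega_k^2)-\kappa\omega_k^2.
\end{align*}
For large $\tilde r$ this is Eq.~\eqref{eq:lyap}.
\end{proof}

\subsection{Finite length, rates and criticality}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
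Take $\ell=J_*$ and $M\in(J_*,J_\flat)$. All statements are for large $k$, and constants may now depend on the run.

\emph{Step 1: orders of magnitude.} By (C1), $\beta_k\le C$. Equation~\eqref{eq:twob} and (C3) give $h_{k+1}^2\le Ck^{1/N}D_k$. So $h_k\le Ck^{-m/N}$ by Eq.~\eqref{eq:recursion}. They also give
\begin{equation}\label{eq:Dlow}
D_k\ge\kappa r_{k+1}^{-4m-2}\ge\kappa k^{-1-m/N}.
\end{equation}
Summing over the tail yields $h_k\asymp k^{-m/N}$.

Some $j\in[k,2k)$ has $D_j\le h_k/k$. For this $j$, the first inequality in Eq.~\eqref{eq:Dlow} gives $r_{j+1}\ge\kappa k^{1/(2N)}$. Moreover, by Eq.~\eqref{eq:twob},
\[
\sum_{i=k}^{2k-1}\Big|\log\frac{r_{i+1}}{r_i}\Big|\le C\sum_{i=k}^{2k-1}\frac{\sqrt{D_i}}{r_{i+1}}\le C\sum_{i=k}^{2k-1}\frac{D_i}{h_{i+1}}\le C\frac{h_k}{h_{2k}}\le C.
\]
Thus $r_k^{2N}\asymp k$ and $\Psi_k\asymp1$. After enlarging $K$, Lemma~\ref{lem:sweep} applies to every late sweep. In particular $t_k\asymp k$.

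\emph{Step 2: finite length.} Put $\tau=\eta/(4N)$. Equation~\eqref{eq:lyap} becomes
\[
\Psi_{k+1}-\Psi_k\le-\kappa\omega_k^2/k+Ck^{-1-2\tau}.
\]
So $\Psi_k$ has a limit $\Psi_*>0$, and $\sum_k\omega_k^2/k<\infty$. Define $\Lambda>0$ by $\Psi_*=\frac\alpha2\Lambda^2$.

Let $w_k=\omega_k+k^{-\tau}$ and $e_k=\Psi_k-\Psi_*+C_1k^{-2\tau}$. For $C_1$ large, $e_k-e_{k+1}\ge\kappa w_k^2/k$. Hence $e_k$ is positive and decreases to zero. Lemma~\ref{lem:infinity}(ii), Eq.~\eqref{eq:slope} and $\vartheta\ge\frac12$ give $e_k^\vartheta\le Cw_{k-1}$. By concavity,
\[
e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge\kappa\frac{w_k^2}{kw_{k-1}}\ge\kappa\Big(\frac{2w_k}k-\frac{w_{k-1}}{k-1}\Big).
\]
Summation gives $\sum_kw_k/k<\infty$. Since $\|\Delta u\|+\|\Delta b\|\le\omega_k/r_{k+1}^{2N}\le C\omega_k/k$, this proves (ii).

\emph{Step 3: exact rates.} By Kronecker's lemma, the Ces\`aro means of $\omega_k$ tend to zero. By Eq.~\eqref{eq:radial},
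\[
r_{k+1}^{2N}-r_k^{2N}=\frac{2N\rho_k}{c_1^k}\big(1+O(1/r_k)\big)=\frac{2mN\alpha\Lambda^2}{c_1^k}+o(1+\omega_k).
\]
Summing proves the first formula in (i). The second is the statement $\Psi_k\to\Psi_*$.

\emph{Step 4: criticality.} Since $\omega_k^2/k\to0$, we have $\xi_k=o(r_k^N)$. Thus $p_b^k\to0$. As $N\le2m$, also
\[
r_k\|p_a^k\|\le r_k^{-2m}(\xi_k+|\chi_k|+2m\Psi_k)\to0.
\]
By multilinearity and (N3),
\begin{equation}\label{eq:rescaled}
(r_kp_a^k,\ r_k^{-m}p_b^k)\in\nabla f(u^k,v^k)+(0,\alpha r_k^{-2m}Lv^k)+\widehat N_{E\times F}(u^k,v^k).
\end{equation}
In addition, $J(x^k)=f(u^k,v^k)+\frac\alpha2r_k^{-2m}g(v^k)$. Passing to the limit along a convergent subsequence proves (iii).

\emph{Step 5: selection.} A nonnegative sequence whose Ces\`aro means tend to zero tends to zero along a set of density one. So $\omega_{k-1}\to0$ along such a set $\mathcal I$. There $\xi_k\to0$ by Eq.~\eqref{eq:slope}, and $\chi_k\to0$ by Lemma~\ref{lem:infinity}(i). These two limits are Eq.~\eqref{eq:fine}. Since $r_k^{m-1}\|b^k\|$ is bounded, Eq.~\eqref{eq:virial} gives
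\[
\alpha g(v^k)=r_k^{2m}\ip{p_b^k}{b^k}-\tfrac1mr_k^{2m}\ip{p_a^k}{a^k}\to\alpha\Lambda^2\qquad(k\in\mathcal I).
\]
Multiplying Eq.~\eqref{eq:rescaled} by $r_k^{2m}/\alpha$ and using Eq.~\eqref{eq:fine} gives Eq.~\eqref{eq:akkt}. At a point with $\|u\|=1$ and $g(v)=\Lambda^2$, the gradient of $\frac12\|a\|^{2m}g(b)$ is $(m\Lambda^2u,Lv)$. This proves (iv).

\emph{Step 6: the last factor.} If $Z_b(u^*)$ is injective, then $v^k$ is bounded, because $Z(u^k,v^k)$ is. Limiting normals to $F$ vanish on the support of the base point. By (iii), each cluster point of $v^k$ is therefore the unique minimizer of $\|Z_b(u^*)v-X\|$ among vectors that vanish off its support. So there are finitely many cluster points. Also
\[
\|\Delta v\|\le r_{k+1}^m\|\Delta b\|+C\beta_k|\Delta r|\le C\sqrt{D_k}\to0.
\]
Hence there is only one cluster point, which proves (v).
\end{proof}

\begin{remark}
By (i), $m\alpha\Lambda^2/r_k^{2N}\sim1/(2Nt_k)$. So Eq.~\eqref{eq:fine} says that, along $\mathcal I$, the iterate $x^k$ is critical to leading order for
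\[
J(a,b)+\frac1{4Nt_k}\|a\|^2.
\]
In the language of \cite{Yang}, PALM generates its own vanishing control potential. Its coefficient depends only on the number of blocks and on the accumulated step size.
\end{remark}

\subsection{Sequences that are bounded up to scaling}
Boundedness up to scaling can replace the classical assumption of bounded iterates. The following theorem applies to every model in Assumption~\ref{ass:model}, including CP, Tucker and tri-factorization. In the last two, the core is one of the blocks $a_i$.

\begin{theorem}\label{thm:scaling}
(i) Suppose that $J(x^0)\le M<J_\flat$ and that $\|v^j\|\le K$ for all $j\le k$. Put $\bar r_k=\max\{2,r_0,\ldots,r_k\}$. Then
\begin{equation}\label{eq:length}
\sum_{j<k}\sqrt{D_j}\le C\,\bar r_k\log\bar r_k,
\end{equation}
where $C$ depends on the run only through $M$ and $K$.

(ii) If $J_*<J_\flat$ and $\sup_k\|a^k\|^m\|b^k\|<\infty$, then (C1)--(C3) hold. Thus Theorem~\ref{thm:main} applies, and $t_k\sim k/\delta$.
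\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:basic}(i), $\beta_j\le C$ and $\|Z_b(a^j)\|\ge\|Z(x^j)\|/\|b^j\|\ge\kappa r_j^m$. So Eq.~\eqref{eq:two} applies to each sweep $j<k$. Let $\phi(s)=\dist(s,\Sigma)+\bar r_k^{-2m}$. For $s\in[J(x^{j+1}),J(x^j)]$,
\[
\phi(s)\le\phi(J(x^{j+1}))+D_j\le C\bar r_k\sqrt{D_j}.
\]
This interval has length $D_j$. Hence
\[
\sum_{j<k}\sqrt{D_j}\le C\bar r_k\int_0^M\frac{ds}{\phi(s)}\le C\bar r_k\log\bar r_k.
\]

(ii) Discard finitely many iterations, so that $J(x^0)<J_\flat$. The first line of the proof of (i) gives (C1) and (C2). By (N1) and (N2),
\[
\|a_i^{k+1}\|^2-\|a_i^k\|^2\le2\ip{\Delta a_i}{a_i^{k+1}}=-\frac2{c_i^k}\ip{G_i^k}{a_i^{k+1}}.
\]
By Lemma~\ref{lem:basic} and Eq.~\eqref{eq:virial}, $-\ip{G_i^k}{a_i^{k+1}}=\alpha g(b^{k+1})+O(\sqrt{D_k})$. Thus
\[
r_{k+1}^2-r_k^2\le Cr_{k+1}^{-2m}+C\sqrt{D_k}.
\]
Suppose that $\bar r_k>\max\{2,2r_0\}$, and choose $l\le k$ with $r_l=\bar r_k$. Sum the last inequality up to $l$, starting from the last index $j<l$ with $r_j\le\bar r_k/2$. By (i),
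\[
\tfrac34\bar r_k^2\le Ck\bar r_k^{-2m}+C\bar r_k\log\bar r_k.
\]
This proves (C3). Finally, $\|Z_i(x^{k,i-1})\|\le C/r_k\to0$, so $c_i^k=\delta$ for large $k$.
\end{proof}

\section{Theoretical results for matrix and tensor factorization}
We now consider the sparse nonnegative CP model, whose case $m=1$ is NMF:
\[
Z=\sum_{q=1}^RT_q,\qquad T_q=\ca_{1q}\otimes\cdots\otimes\ca_{mq}\otimes\cb_q,\qquad g(B)=\sum_{q=1}^Rg_q,\qquad g_q=\cb_q^\top L\cb_q.
\]
The cones are $E_i=\{A_i\ge0:\|A_i\|_0\le s_i\}$ and $F=\{B\ge0:\|B\|_0\le s_N\}$, with arbitrary positive budgets. The data $X$ are arbitrary.

These cones are invariant under positive scaling of a single column. By (N2), normal vectors are therefore orthogonal to the factors column by column. For $p\in\widehat\partial J(x)$ we obtain
\begin{equation}\label{eq:colvirial}
\phi_q(x):=\ip{Z(x)-X}{T_q(x)}=\ip{(p_i)_q}{\ca_{iq}}=\ip{(p_b)_q}{\cb_q}-\alpha g_q.
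\end{equation}
Nonnegativity gives $\|T_q\|\le\|Z\|$, so the rank-one terms are bounded on sublevel sets. Define
\[
J_1=\inf\{f(x):x\text{ feasible},\ L\cb_q=0\text{ for some }q\},\qquad\pi_q=\prod_{i=1}^m\|\ca_{iq}\|^2.
\]
For $M<J_1$, all feasible points with $f\le M$ satisfy
\begin{equation}\label{eq:compact}
\pi_q\|\cb_q\|^2\le C,\qquad\kappa\le\pi_qg_q\le C.
\end{equation}
Indeed, no $\ca_{iq}$ vanishes at such a point, since otherwise we could set $\cb_q=0$ without changing $f$. The quantities in Eq.~\eqref{eq:compact} are invariant under column scalings that preserve $T_q$. The points with all $\|\ca_{iq}\|=1$ form a compact set, on which $g_q>0$.

\subsection{Graph-regularized sparse nonnegative matrix factorization}
Let $m=1$ and $Z=AB^\top$, and write $(U^k,V^k)=(A^k/r_k,\ r_kB^k)$. Since $L$ may be singular, the penalty does not bound $B^k$. A column of $B^k$ in $\ker L$ need not shrink, so $V^k$ need not be bounded either. We verify (C1)--(C3) directly. Put
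\[
J_\sharp=\min\big\{J_1,\ \inf\{f(A,B):(A,B)\text{ feasible},\ \rank A<R\}\big\}.
\]
Let $(\hat A^k,\hat B^k)$ have columns $\ca_q^k/\lambda_q^k$ and $\lambda_q^k\cb_q^k$, where $\lambda_q^k=\max\{1,\|\ca_q^k\|\}$.

\begin{theorem}[NMF without a boundedness assumption]\label{thm:nmf}
Every run with $J_*<J_\flat$ satisfies (C1)--(C3), and hence all conclusions of Theorem~\ref{thm:main}. Moreover, the following hold.

(i) The sequence $U^k$ converges to some $U^*$ with finite length, and
\[
\|A^k\|^4\sim4\alpha\Lambda^2t_k,\qquad J(x^k)-J_*\sim\frac\Lambda4\sqrt{\frac\alpha{t_k}},\qquad t_k\asymp k.
\]

(ii) The sequence $(\hat A^k,\hat B^k)$ is bounded. All its cluster points are critical points of $J_0$ with value $J_*$.

(iii) Along $\mathcal I$, $\|\ca_q^k\|\|L^{1/2}\cb_q^k\|\to\Lambda\|\mathbf u_q^*\|^2$ for every column $\mathbf u^*_q$ of $U^*$. Thus $\En(A^k,B^k)\to\Lambda$ along $\mathcal I$.

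(iv) Suppose also that $J_*<J_\sharp$. Then $t_k\sim k/\delta$, and the whole sequence $(U^k,V^k)$ converges. Its limit $(U^*,V^*)$ is a critical point of $J_0$ and an AKKT point of $\En$ on its fiber. It satisfies $\|L^{1/2}\mathbf v_q^*\|=\Lambda\|\mathbf u_q^*\|>0$ for every $q$.
\end{theorem}
\begin{proof}
Discard finitely many iterations, so that $J(x^0)<J_\flat$. Condition (C2) holds because $\|Z_b(A)\|\ge\|A\|/\sqrt R$. So Lemma~\ref{lem:basic} applies to every sweep.

\emph{Column estimates.} Write $r=r_{k+1}$ and $\phi_q=\phi_q(x^{k+1})$. Column orthogonality of the normals in (N1) gives
\begin{align*}
c_1^k\ip{\Delta\ca_q}{\ca_q^{k+1}}&=-\ip{Z(x^k)-X}{\ca_q^{k+1}(\cb_q^k)^\top},\\
d_k\ip{\Delta\cb_q}{\cb_q^{k+1}}&=-\ip{Z(x^{k,1})-X}{\ca_q^{k+1}(\cb_q^{k+1})^\top}-\alpha(\cb_q^{k+1})^\top L\cb_q^k.
\end{align*}
The rank-one terms are bounded, the reconstruction moves by $O(\sqrt{D_k})$, and $r\|\Delta B\|\le C\sqrt{D_k}$. So both inner products on the right equal $\phi_q+O(\sqrt{D_k})$. Also $(\cb_q^{k+1})^\top L\cb_q^k\ge-\frac14\Delta\cb_q^\top L\Delta\cb_q\ge-CD_k$. Therefore
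\begin{equation}\label{eq:cols}
\Delta\|\ca_q\|^2\le\frac2{c_1^k}\big(-\phi_q+C\sqrt{D_k}\big),\qquad\Delta\|\cb_q\|^2\le\frac2{d_k}\big(-\phi_q+C\sqrt{D_k}\big).
\end{equation}

\emph{Proof of (C3).} Let $z_k=\max_q\|\ca_q^k\|^2$, and let $q$ attain $z_{k+1}$. Then $\|\cb_q^{k+1}\|\le C/r$. The last expression in Eq.~\eqref{eq:colvirial} and Eq.~\eqref{eq:sub} give $-\phi_q\le C/r^2+C\sqrt{D_k}$. Hence
\[
z_{k+1}-z_k\le C/z_{k+1}+C\sqrt{D_k}.
\]
Sum up to $k$ from the last index $j\le k$ with $z_j\le\sqrt k$, or from $0$ if there is none. Since $\sum_{j<k}\sqrt{D_j}\le C\sqrt k$ by the Cauchy--Schwarz inequality, we get $z_k\le C\sqrt k$. This is (C3).

\emph{Proof of (C1).} Let $y_k$ be the maximum of $1$ and all $\|\cb_q^j\|^2$ with $j\le k$. Then $\beta_k^2\le Cy_k$. Suppose that $y_{k+1}>y_k$, and let column $q$ of $B^{k+1}$ attain $y_{k+1}$. Then $\|\ca_q^{k+1}\|\le C/\beta_{k+1}$, so
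\[
|\phi_q|\le\|p_a^{k+1}\|\|\ca_q^{k+1}\|\le C\sqrt{D_k}.
\]
By Eq.~\eqref{eq:cols}, $y_{k+1}-y_k\le C\sqrt{D_k}/r^2$ for every $k$. Equation~\eqref{eq:two} gives $r^{-2}\le C(y_{k+1}D_k)^{1/3}$. Summing, and using that $y_k$ is nondecreasing, we obtain
\begin{equation}\label{eq:boot}
y_k^{2/3}\le C+C\sum_{j<k}D_j^{5/6}.
\end{equation}
By H\"older's inequality the right side is $O(k^{1/6})$, so $y_k\le Ck^{1/4}$. Now Eq.~\eqref{eq:twob} and (C3) give $h_{k+1}^2\le Ck^{3/4}D_k$. Thus $h_k\le Ck^{-1/4}$ by Eq.~\eqref{eq:recursion}. A second use of H\"older's inequality yields
\[
\sum_{k\le j<2k}D_j^{5/6}\le k^{1/6}h_k^{5/6}\le Ck^{-1/24}.
\]
Summing over dyadic blocks shows that $\sum_jD_j^{5/6}<\infty$. By Eq.~\eqref{eq:boot}, $B^k$ is bounded. This is (C1), and (i) is now the case $m=1$ of Theorem~\ref{thm:main}.

(ii) Boundedness follows from that of $B^k$ and of the rank-one terms. Theorem~\ref{thm:main}(iii) and Eq.~\eqref{eq:virial} give $g(B^k)\to0$. Hence $LB^k\to0$ and $f(\hat A^k,\hat B^k)\to J_*$. By (N3), the pair with columns
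\[
\lambda_q^k(p_a^k)_q\qquad\text{and}\qquad\big((p_b^k)_q-\alpha L\cb_q^k\big)/\lambda_q^k
\]
lies in $\widehat\partial J_0(\hat A^k,\hat B^k)$. It tends to zero because $1\le\lambda_q^k\le Cr_k$.

(iii) By Eqs.~\eqref{eq:colvirial} and~\eqref{eq:fine}, along $\mathcal I$,
\[
\alpha\|L^{1/2}\mathbf v_q^k\|^2=r_k^2\ip{(p_b^k)_q}{\cb_q^k}-r_k^3\ip{(p_a^k)_q}{\mathbf u_q^k}\to\alpha\Lambda^2\|\mathbf u_q^*\|^2.
\]
The claim follows, since $\|U^*\|=1$.

(iv) Take a cluster point $(\hat A,\hat B)$ along $\mathcal I$. Its value is $J_*<J_\sharp$, so $\hat A$ has rank $R$ and $L\hat\cb_q\neq0$ for all $q$. By (iii), every $\mathbf u_q^*$ is nonzero. It is then a positive multiple of $\hat\ca_q$, so $U^*$ has rank $R$. Theorem~\ref{thm:main}(v) gives convergence of $V^k$, and Theorem~\ref{thm:scaling} gives $t_k\sim k/\delta$. The display in (iii) gives the balance identities. These imply $\Lambda\nabla\En(U^*,V^*)=(\Lambda^2U^*,LV^*)$. So Eq.~\eqref{eq:akkt}, divided by $\Lambda$, is the AKKT condition for $\En$.
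\end{proof}

\subsection{Graph-regularized sparse nonnegative CP decomposition}
For tensors we do not prove boundedness up to scaling from every start. We prove it for runs that start far enough along the scaling ray of a nondegenerate point.

\begin{theorem}\label{thm:cp}
Let $(\bar a,\bar b)$ be feasible for the CP model, with $f(\bar a,\bar b)<\min\{J_\flat,J_1\}$. For all sufficiently large $\lambda$, every run started at $(\lambda\bar a,\lambda^{-m}\bar b)$ satisfies $J_*<J_\flat$ and $\sup_k\|a^k\|^m\|b^k\|<\infty$. Hence Theorem~\ref{thm:main} applies to it, with $t_k\sim k/\delta$.
\end{theorem}
\begin{proof}
Fix $M$ strictly between $f(\bar a,\bar b)$ and $\min\{J_\flat,J_1\}$. For large $\lambda$, $J(x^0)\le M$. Put $\sigma_{iq}^j=\|\ca_{iq}^j\|^2$ and $\underline\sigma_j=\min_{i,q}\sigma_{iq}^j$. We show by induction that, for a suitable $K$ and all large $\lambda$,
\begin{equation}\label{eq:induction}
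r_j^2\le K\underline\sigma_j,\qquad\lambda^2\le K\underline\sigma_j.
\end{equation}
By Eq.~\eqref{eq:compact}, this bounds $\|v^j\|$ and so proves the theorem. It holds at $j=0$ if $K$ is large.

Suppose that Eq.~\eqref{eq:induction} holds for $j\le k$. Steps are bounded, so for large $\lambda$ it holds at $k+1$ with $2K$ in place of $K$. Hence $\|v^j\|\le C_K$ for $j\le k+1$. Also $\|Z_i(x^{j,i-1})\|\le C_K/\lambda$, so $c_i^j=\delta$ for $j\le k$. Column orthogonality gives
\[
\delta\ip{\Delta\ca_{iq}}{\ca_{iq}^{j+1}}=-\ip{Z(x^{j,i-1})-X}{T_q(x^{j,i})}.
\]
During sweep $j$, the term $T_q$ moves by at most $C_K(\|\Delta a\|/r_{j+1}+r_{j+1}^m\|\Delta b\|)\le C_K\sqrt{D_j}$. By Eqs.~\eqref{eq:colvirial} and~\eqref{eq:sub},
\[
\sigma_{iq}^{j+1}-\sigma_{iq}^j=\frac{2\alpha}\delta g_q^{j+1}+O_K(\sqrt{D_j}).
\]
Put $y_q^l=\frac{2\alpha}\delta\sum_{j=1}^lg_q^j$. By Eq.~\eqref{eq:length}, for $l\le k+1$,
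\begin{equation}\label{eq:drift}
|\sigma_{iq}^l-\sigma_{iq}^0-y_q^l|\le C_K\bar r_l\log\bar r_l\le\varepsilon\bar r_l^2.
\end{equation}
For fixed $K$, we can make $\varepsilon$ arbitrarily small by taking $\lambda$ large, uniformly in $k$.

The sequences $y_q^l$ are nondecreasing. So Eq.~\eqref{eq:drift} gives $\bar r_l^2\le r_l^2+2mR\varepsilon\bar r_l^2$, and hence $\bar r_l^2\le2r_l^2\le4K\underline\sigma_l$. For small $\varepsilon$, the error in Eq.~\eqref{eq:drift} is therefore at most $\underline\sigma_l/2$.

All remaining comparisons hold for $l\le k+1$, with constants independent of $K$, $\lambda$ and $k$. We have shown that $\sigma_{iq}^l$ is comparable to $z_q^l:=\lambda^2+y_q^l$. By Eq.~\eqref{eq:compact}, $z_q^l-z_q^{l-1}$ is comparable to $(z_q^l)^{-m}$. So $(z_q^l)^N-(z_q^{l-1})^N$ is comparable to $1$, and every $\sigma_{iq}^l$ is comparable to $(\lambda^{2N}+l)^{1/N}$. This proves Eq.~\eqref{eq:induction} at $k+1$ with a constant $K_0$ independent of $K$. Choosing $K\ge K_0$, and then $\lambda$ large, closes the induction.
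\end{proof}

\subsection{Exact recovery without pure samples}
We finish with a class of data for which the selection principle identifies the limit. Let $m=1$, and impose only nonnegativity.

\begin{assumption}\label{ass:data}
The data are $X=A^\natural B^{\natural\top}$, of rank $R\ge2$. Put $\Gamma=A^{\natural\top}A^\natural$ and $S=B^{\natural\top}LB^\natural$.

(i) The matrix $A^\natural\ge0$ has no zero row and is separable: for each $q$, some row has its only nonzero entry in column $q$. All entries of $B^\natural$ are positive.

(ii) The kernel of $S$ is trivial or is spanned by a vector with positive entries.

(iii) For all $p\neq q$, $\;S_{pq}/\sqrt{S_{pp}S_{qq}}<\Gamma_{pq}/\sqrt{\Gamma_{pp}\Gamma_{qq}}$.
\end{assumption}

Part (ii) implies $S_{qq}>0$. It holds if $L$ is the Laplacian of a connected graph and the rows of $B^\natural$ sum to one. Part (iii) holds whenever the off-diagonal entries of $S$ are negative, that is, when different coefficients tend to move in opposite directions across edges.

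Every $Q\ge0$ near the identity gives an exact nonnegative factorization $(A^\natural Q,B^\natural Q^{-\top})$. Without the graph term, all of these are fixed points of PALM. Separability was introduced in \cite{DS}, and algorithms designed for it can recover the factors \cite{AGKM}. The iteration below contains no separability constraint and no volume penalty. We say that a run \emph{recovers} the factors if $(U^k,V^k)$ converges to $(A^\natural,B^\natural)$, up to a permutation and positive scaling of the columns.

\begin{theorem}\label{thm:recovery}
Let Assumption~\ref{ass:data} hold, and put $\En^\natural=\En(A^\natural,B^\natural)$.

(i) Up to permutation and scaling, $(A^\natural,B^\natural)$ is the only minimizer of $\En$ among exact nonnegative factorizations with $R$ columns.

(ii) If $R=2$, every run with $J_*=0$ recovers the factors.

(iii) For every $R$ there are $\varepsilon>0$ and $r_\star$ such that every run with
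\[
\|A^0\|\ge r_\star,\qquad\|A^0\|^2J(x^0)\le\tfrac\alpha2(\En^\natural+\varepsilon)^2
\]
has $J_*=0$ and recovers the factors.
\end{theorem}
\begin{proof}
Call a factorization \emph{balanced} if $\|\ca_q\|=\|L^{1/2}\cb_q\|$ for all $q$. Scale the columns of $(A^\natural,B^\natural)$ so that it is balanced. Then $W=\Gamma-S$ has zero diagonal and positive off-diagonal entries, and $\En^\natural=\tr S$.

Every exact nonnegative factorization equals $(A^\natural Q,B^\natural Q^{-\top})$ with $Q$ invertible. Separability forces $Q\ge0$. Suppose that $L\cb_q=0$ for some $q$. Then $z=Q^{-\top}e_q$ lies in $\ker S$, so its entries have one strict sign. Hence $Q^\top z$ has no zero entry, which contradicts $Q^\top z=e_q$. So every exact factorization has $\rank A=R$ and $L\cb_q\ne0$ for all $q$.

The infimum defining $J_\sharp$ is attained. To see this, normalize the columns of $A$, replacing a pair with $\ca_q=0$ by $(e_1,0)$, and use compactness. Thus $J_\sharp>0$. Also $J_\flat>0$, since $XL\ne0$. By Eq.~\eqref{eq:compact}, the balanced exact factorizations form a compact set.

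(i) Let $(A,B)$ be a balanced exact factorization, and put $P=QQ^\top$. Since $P^{-1}\succeq2I-P$,
\[
\En(A,B)=\Phi(P):=\tfrac12\big(\tr\Gamma P+\tr SP^{-1}\big)\ge\En^\natural+\tfrac12\ip WP\ge\En^\natural.
\]
Equality forces $P$ to be diagonal. Then $Q$ has one nonzero entry in each column, and balance makes it a permutation matrix.

\emph{Limit equations.} Suppose that $J_*=0$. By Theorem~\ref{thm:nmf}(iv), the pairs $(\tilde A^k,\tilde B^k)=(\Lambda^{1/2}U^k,\Lambda^{-1/2}V^k)$ converge to a balanced exact factorization $(A,B)$ of energy $\Lambda$. After rescaling the multipliers and normals, Eq.~\eqref{eq:akkt} reads
\[
\tilde A^k-Y^k\tilde B^k+n_A^k\to0,\qquad L\tilde B^k-(Y^k)^\top\tilde A^k+n_B^k\to0\qquad(k\in\mathcal I).
\]
The matrices $n_A^k,n_B^k\le0$ are supported on the zero entries of $\tilde A^k$ and $\tilde B^k$. Put $\Xi=A^\top A-B^\top LB$, which has zero diagonal. Eliminating $Y^k$ gives
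\begin{equation}\label{eq:limit}
\Xi+(\tilde A^k)^\top n_A^k-(n_B^k)^\top\tilde B^k\to0\qquad(k\in\mathcal I).
\end{equation}

(ii) Suppose that $R=2$ and that the matrix $Q$ of the limit is not a permutation. The function $\Phi$ is convex, $\Phi(I)<\Phi(P)$ by (i), and $2Q^\top\nabla\Phi(P)Q=\Xi$. Hence
\[
0>\ip{\nabla\Phi(P)}{I-P}=\tfrac12\ip\Xi{(Q^\top Q)^{-1}-I}=\Xi_{12}\,\big((Q^\top Q)^{-1}\big)_{12}.
\]
The last factor is nonpositive because $Q\ge0$. So $\Xi_{12}=\Xi_{21}>0$. In Eq.~\eqref{eq:limit}, the term $-(n_B^k)^\top\tilde B^k$ is nonnegative. Both columns of $n_A^k$ must therefore be nonzero for large $k\in\mathcal I$. So each column of $\tilde A^k$, and hence of $A$, has a zero entry. Since $A^\natural$ has no zero row, each column of $Q$ has a zero entry. Invertibility and balance then make $Q$ a permutation, a contradiction.

(iii) We first show that, for small $\varepsilon$, a run with $J_*=0$ and $\Lambda\le\En^\natural+2\varepsilon$ recovers the factors. By (i) and compactness, $Q$ is close to a permutation, which we take to be $I$. Then $B>0$, so $n_B^k=0$ for large $k$. Also $Q^{-\top}\Xi$ is close to $W$, so its off-diagonal entries are positive.

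By Eq.~\eqref{eq:limit}, $(\tilde A^k)^\top n_A^k\to-\Xi$. The row sums of $A$ are positive and $n_A^k\le0$, so $n_A^k$ is bounded along $\mathcal I$. A cluster point $n\le0$ satisfies $A^\top n=-\Xi$. Therefore
\[
Q^{-\top}\Xi=-A^{\natural\top}n\ge0,\qquad\ip{Q^{-\top}\Xi}Q=\tr\Xi=0.
\]
As $Q\ge0$, its off-diagonal entries vanish. So the run recovers the factors.

It remains to show that the stated starting points give $J_*=0$ and $\Lambda\le\En^\natural+2\varepsilon$. Use the level $\ell=0$, so that $\Psi_k=r_k^2J(x^k)$. Fix $0<M<\min\{J_\flat,J_\sharp\}$. For large $r_\star$ we have $J(x^0)\le C/r_\star^2\le M$. Lemma~\ref{lem:basic}(i) gives $\Psi_k\ge\kappa$, and hence $r_k^2\ge\kappa/J(x^0)\ge\kappa r_\star^2$ for every $k$. Equation~\eqref{eq:compact} gives $\|B^k\|^2\le Cg(B^k)\le C$.

Suppose that $\Psi_k\le\Psi_0+1$. Then $\Psi_{k+1}\le(r_{k+1}/r_k)^2\Psi_k\le C$, so Lemma~\ref{lem:sweep} applies when $r_\star$ is large. With $r=r_{k+1}$, Eq.~\eqref{eq:radial} and $\Psi_{k+1}\ge\kappa$ give
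\[
r^4\big(r_{k+1}^{-\eta/2}-r_k^{-\eta/2}\big)=-\frac\eta{2c}\,r^{-\eta/2}\rho_k\big(1+O(1/r)\big)\le-\kappa r^{-\eta/2}+Cr^{-\eta}\omega_k.
\]
Adding Eq.~\eqref{eq:lyap} shows that $\Psi_{k+1}+r_{k+1}^{-\eta/2}\le\Psi_k+r_k^{-\eta/2}$ for large $r_\star$. By induction, $\Psi_k\le\Psi_0+r_\star^{-\eta/2}$ for all $k$. Since $r_k\to\infty$ by Theorem~\ref{thm:nmf}, we obtain $J_*=0$ and
\[
\tfrac\alpha2\Lambda^2=\lim_k\Psi_k\le\tfrac\alpha2(\En^\natural+\varepsilon)^2+r_\star^{-\eta/2}.
\]
For large $r_\star$, this gives $\Lambda\le\En^\natural+2\varepsilon$.
\end{proof}

When $(A^\natural,B^\natural)$ is balanced, the starting points in (iii) include $(\lambda A^\natural Q,\lambda^{-1}B^\natural Q^{-\top})$ for all $Q\ge0$ near the identity and all large $\lambda$. So PALM leaves these exact but incorrect factorizations and converges to the planted one.

\begin{example}
Let $X=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $L=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and $R=2$. Assumption~\ref{ass:data} holds with $A^\natural=I$ and $B^\natural=X$, because $\Gamma=I$ and $S=L$. Here $\En^\natural=2$. For every $\alpha>0$ and every run with $J_*=0$, up to exchanging the columns,
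\[
\frac{A^k}{\|A^k\|}\to\frac I{\sqrt2},\qquad\|A^k\|\sim2\Big(\frac{\alpha k}\delta\Big)^{1/4},\qquad J(x^k)\sim\frac12\sqrt{\frac{\alpha\delta}k}.
\]
\end{example}

\section{Conclusion}
The graph-regularized model has no useful critical point, yet PALM with capped step sizes behaves regularly on it. For sparse NMF, every run that gets below the flat level has an unpenalized factor that converges in direction, and it follows exact power laws. The graph term survives as a criterion that selects among factorizations of the same matrix. Under Assumption~\ref{ass:data}, this criterion singles out the planted factors.

The results also clarify the role of a control potential. In the runs covered here, PALM does not trade fit against smoothness in the limit, because its rescaled cluster points are critical for the graph-free loss. A lasting trade-off requires a device such as the control of \cite{Yang}, or early stopping.

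Three restrictions remain. For tensors, boundedness up to scaling is assumed, except in Theorem~\ref{thm:cp}. The selection statement is of first order, and recovery in rank at least three is proved only from starts of nearly minimal energy. Our proofs also use the step-size cap, and we make no claim about uncapped steps or multiplicative updates.

\end{document}
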